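\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Coded Distributed Computing on Block Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded MapReduce when the map phase is the incidence matrix of a $(K,k,1)$ balanced incomplete block design, as proposed by Agrawal and Krishnan. For fixed $k\ge 3$, this map phase needs $O(K^2)$ subfiles in place of $\binom{K}{k}$, but their shuffle has about $2(k-1)$ times the optimal load $L^*$. We determine how far this can be improved. Every such design admits a load of $(1+O(K^{-1/(k-1)}))L^*$. For independent uniform intermediate values, every shuffle on every such design, linear or not, has load at least $(1+\Omega(K^{-1/2}))L^*$. The exponent $1/2$ is best possible for each $k$: all Steiner triple systems attain it, and so does an infinite family of designs that we construct for every block size. For affine geometries with $k=2^h$, the best $\F_2$-linear shuffle has load $(1+\Theta(K^{-1/h}))L^*$; the converse is a Kakeya-type inequality for subspaces. Our shuffles never split an intermediate value. They combine whole values over a field with at least $2K^2$ elements, and they tolerate the largest possible number of full stragglers.
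\end{abstract}

\section{Introduction}
In a MapReduce job \cite{DG}, servers first compute intermediate values (IVAs) from the subfiles they store, and then exchange these IVAs in order to evaluate the output functions. Coding makes this exchange cheaper. If each subfile is mapped at $r$ of the $K$ servers, the optimal communication load is $L^*=\frac1r(1-\frac rK)$ \cite{LMYA}. The scheme of \cite{LMYA} uses $\binom Kr$ subfiles and cuts each IVA into $r$ chunks.

Agrawal and Krishnan \cite{AK} described map phases by binary computing matrices. They showed that a non-overlapping cover of the matrix by identity submatrices of size $g$ yields the load $\frac2g(1-\frac rK)$ without chunking, and that their shuffle survives $g-2$ stragglers. Their leading example of low file complexity, Scheme~I, is the incidence matrix of a $(K,k,1)$ balanced incomplete block design (BIBD). Here $r=K-k$, and the cover found in \cite{ASK} has $g=\frac{K-1}{k-1}$. The load is therefore about $2(k-1)L^*$.

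The later article \cite{ASKVK} uses the same cover. If chunking is allowed, the conversion of placement delivery arrays in \cite{YWYT} lowers the load to $\frac1{g-1}(1-\frac rK)$, which is about $(k-1)L^*$. Better deliveries are known for other matrices derived from designs \cite{UR}, but we know of no earlier general improvement for Scheme~I. In the other direction, the acyclic bound of index coding \cite{BBJK} separates these matrices from $L^*$ by a factor of at most $1+O(1/K)$. This leaves open how much of the loss is caused by the design and how much by the shuffle.

We answer this question in terms of the \emph{excess} $L/L^*-1$ of a load $L$, for fixed $k\ge3$. Section~\ref{model} gives the model. In Section~\ref{scheme}, we obtain an excess of $O(K^{-1/(k-1)})$ on every BIBD, without chunking, for IVAs of at least $\log_2(2K^2)$ bits. In Section~\ref{converse}, we prove that the excess is $\Omega(K^{-1/2})$ for every BIBD and every shuffle. In Section~\ref{twisted}, we construct, for each $k$, infinitely many BIBDs with excess $O(K^{-1/2})$. In Section~\ref{affine}, we show that the optimal excess of linear shuffles on affine geometries with $k=2^h$ is $\Theta(K^{-1/h})$. Thus two designs with equal parameters, which have equal loads in \cite{AK}, can have different exponents under linear shuffling. Section~\ref{stragglers} treats full stragglers. The tools we borrow are credited where they are used.

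\textit{Notations and Terminologies:} We write $[n]=\{1,\dots,n\}$, and $\F_q$ is the field with $q$ elements. Entropies are in bits. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $k$. The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate.

\section{System Model}
\label{model}
We use the framework of \cite{LMYA,AK}. A $(K,k,1)$-BIBD consists of $K$ points and a family of $k$-subsets, called blocks, such that any two distinct points lie in exactly one block. Throughout, $K>k\ge3$. The number of blocks through a point and the total number of blocks are
\[
\rho=\frac{K-1}{k-1},\qquad N=\frac{K\rho}{k}.
\]
Points index servers and blocks index subfiles. The computing matrix $C$ has $C(c,B)=1$ exactly when $c\in B$. Such a pair $(c,B)$ is called a \emph{flag}.

A set $\cA$ of $\kappa>k$ servers survives. The others are full stragglers and take no part in the job. The case without stragglers is $\kappa=K$.

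\subsection{Map Phase}
There are $Q$ output functions, and $v_{i,B}$ is the IVA of function $i$ on subfile $B$. As in the converse of \cite{LMYA}, the IVAs are independent uniform strings of $T$ bits. A surviving server $c$ computes all $v_{i,B}$ with $c\notin B$. The computation load is $r=K-k$.

\subsection{Shuffle Phase}
Each $c\in\cA$ broadcasts a binary string $X_c$ of fixed length, which is an arbitrary function of its IVAs. The encoders may depend on $\cA$. A shuffle is \emph{linear} if all encoders are $\F_2$-linear; this includes XOR schemes with any amount of chunking. It is \emph{unchunked} if the IVAs are viewed as elements of $\F=\F_{2^T}$ and every transmitted symbol is an $\F$-linear combination of whole IVAs. Unchunked shuffles are linear. All our constructions assume $|\F|\ge 2K^2$. Our lower bounds hold for every $T$.

\subsection{Reduce Phase}
The functions are divided equally among the survivors, so each reduces $\beta=Q/\kappa$ of them. A flag $e=(c,B)$ is \emph{live} if $c\in\cA$. Its message $w_e$ consists of the $\beta$ IVAs of $B$ needed by $c$. Server $c$ must recover all its messages, without error, from the broadcasts and its own IVAs.

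If $M\beta T$ bits are broadcast in total, we call $M$ the \emph{length} of the shuffle. The communication load is
\begin{equation}
\label{load}
L=\frac{M\beta T}{QNT}=\frac{k}{K\kappa}\cdot\frac{M}{\rho}.
\end{equation}
Let $L_C(\kappa)$ be the infimum, over $Q$, $T$ and all shuffles, of the load for the worst set $\cA$ of size $\kappa$. Without stragglers, we put
\[
L^*=\frac{k}{K(K-k)},\qquad \eps(C)=\frac{L_C(K)}{L^*}-1.
\]
We define $\eps_{\rm lin}(C)\ge\eps(C)$ in the same way, allowing only linear shuffles. Scheme~I of \cite{AK} has length $2K$.

\section{Block Designs and Distributed Computing}
For a server $c$, the flags on the blocks that $c$ does not map are of two kinds. Its \emph{desired} and \emph{interfering} flags are
\begin{align*}
\cD_c&=\{(c,B): c\in B\},\\
\cI_c&=\{(a,B): a,c\in B,\ a\ne c\}.
\end{align*}
There are $\rho$ desired flags and $(k-1)\rho$ interfering flags. Our results all concern how much room the interfering flags must occupy in the broadcast.

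\begin{definition}[Alignment]
A $\Delta$-alignment of $C$ assigns to each flag $e$ a vector $u_e$ in a finite-dimensional $\F$-space $V$ so that, for every server $c$,
\begin{itemize}
\item the span $U_c$ of $\{u_e:e\in\cI_c\}$ has dimension at most the integer $\Delta$, and
\item the vectors $u_e$, $e\in\cD_c$, are linearly independent modulo $U_c$.
\end{itemize}
\end{definition}

This is the interference alignment view of index coding \cite{MCJ}. One way to obtain an alignment is by local coloring \cite{SDL}. Call a coloring of the flags \emph{valid} if, for every $c$, the flags of $\cD_c$ have distinct colors and none of these colors occurs on $\cI_c$. Equivalently, the color classes form a non-overlapping identity submatrix cover of $C$, with submatrices of any sizes. If each $\cI_c$ carries at most $\Delta$ colors, then assigning one basis vector to each color gives a $\Delta$-alignment. The total number of identity submatrices, which determines the load in \cite{AK}, plays no role here.

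The next lemma lets the servers jointly imitate a central sender. Its idea comes from coded linear transforms and gradient coding \cite{DCG,YA}. In the constructions we treat $w_e$ as a single symbol of $\F$ and repeat the scheme $\beta$ times. We set $w_e=0$ if $e$ is not live.

\begin{lemma}
\label{sum}
For any vectors $u_e\in\F^D$, the survivors can make $Y=\sum_e w_eu_e$ known to all of them with $D+k\lceil D/(\kappa-k)\rceil$ unchunked transmissions.
\end{lemma}
\begin{IEEEproof}
Split the coordinates into $\lceil D/(\kappa-k)\rceil$ groups of size at most $\kappa-k$. It suffices to handle one group, so assume $D\le\kappa-k$. Choose a set $S$ of $D+k$ survivors and Vandermonde vectors $\gamma_a\in\F^D$, $a\in S$, any $D$ of which form a basis.

For a flag $e=(c,B)$ we have $|S\setminus B|\ge D$. Hence we can write $u_e=\sum_{a\in S}\lambda_{a,e}\gamma_a$ with $\lambda_{a,e}=0$ for $a\in B$. Server $a\in S$ sends $\sum_e\lambda_{a,e}w_e$, which involves only subfiles that it maps. Multiplying these symbols by the $\gamma_a$ and adding gives $Y$.
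\end{IEEEproof}

\begin{theorem}
\label{main}
Suppose $C$ has a $\Delta$-alignment, and let $D=\rho+\Delta$. For every set of $\kappa>k$ survivors, there is an unchunked shuffle of length $D+k\lceil D/(\kappa-k)\rceil$. Its load is at most
\begin{equation}
\label{upper}
\frac{k}{K(\kappa-k)}\left(1+\frac{\Delta+k}{\rho}\right).
\end{equation}
In particular, $\eps_{\rm lin}(C)\le(\Delta+k)/\rho$.
\end{theorem}
\begin{IEEEproof}
For each $c$, the vectors on $\cD_c\cup\cI_c$ span a subspace of dimension at most $D$. If $\dim V>D$, these $K$ proper subspaces do not cover $V$, since $|\F|>K$. The quotient by a vector outside their union is injective on each of them, so it preserves the alignment. Repeating this step, we may assume that $V\subseteq\F^D$.

Deliver $Y$ by Lemma~\ref{sum}. Server $c$ subtracts the terms that it has mapped and reduces modulo $U_c$. What remains is $\sum_{e\in\cD_c}w_eu_e$ modulo $U_c$, which determines its messages. Finally, $M\le D\frac{\kappa}{\kappa-k}+k\le(D+k)\frac{\kappa}{\kappa-k}$, and \eqref{load} gives \eqref{upper}.
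\end{IEEEproof}

\subsection{An asymptotically optimal shuffle for every BIBD}
\label{scheme}
Our first alignment uses exterior products of generic vectors, a method due to Lov\'asz \cite{Lov}.

\begin{theorem}
\label{every}
Let $C$ be the matrix of any $(K,k,1)$-BIBD, and let $d$ be the least positive integer with $\binom d{k-1}\ge\rho$. Then $C$ has a $\binom d{k-2}$-alignment. Consequently, for fixed $k$,
\[
\eps_{\rm lin}(C)=O\big(K^{-1/(k-1)}\big).
\]
\end{theorem}
\begin{IEEEproof}
We look for vectors $z_a\in\F^{d+1}$, one for each point, such that for every $c$ the $\rho$ products
\begin{equation}
\label{wedges}
\bigwedge_{a\in B}z_a,\qquad B\ni c,
\end{equation}
are linearly independent. The order of the factors does not matter in characteristic two.

First fix $c$. The sets $B\setminus\{c\}$, $B\ni c$, are pairwise disjoint. We may therefore let $z_c$ be the last standard basis vector and map these sets bijectively onto distinct $(k-1)$-subsets of the first $d$ basis vectors. This choice makes \eqref{wedges} independent. So some $\rho\times\rho$ minor of the vectors \eqref{wedges} is a nonzero polynomial, of degree $k\rho$, in the coordinates of the $z_a$. The product of one such minor for each $c$ has degree $Kk\rho<2K^2\le|\F|$. It is thus nonzero at some point over $\F$, which gives the required vectors.

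Put $u_{(c,B)}=\bigwedge_{a\in B\setminus\{c\}}z_a$. The map $u\mapsto z_c\wedge u$ sends the vectors on $\cI_c$ to zero, and those on $\cD_c$ to the independent vectors \eqref{wedges}. Since $z_c\neq0$, its kernel in $\bigwedge^{k-1}\F^{d+1}$ has dimension $\binom d{k-2}$. This proves the first claim. The second follows from Theorem~\ref{main} and $d=O(K^{1/(k-1)})$.
\end{IEEEproof}

\begin{example}
Take any Steiner triple system ($k=3$) on $K=91$ points. It has $N=1365$ subfiles, whereas $\binom{91}3=121485$. Here $\rho=45$ and $d=\Delta=10$. Any $58$ surviving servers can complete the shuffle with one transmission each. The shuffle of \cite{AK} uses $182$ transmissions.
\end{example}

\subsection{A lower bound for arbitrary shuffles}
\label{converse}
The acyclic bound gives a length of at most $\rho+k-1$ on a BIBD, because two servers miss only one subfile in common. To go further, we add up the small overlaps $\cI_a\cap\cI_{a'}$ over many pairs of servers.

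Fix $\cA$ and any shuffle, and let $X=(X_c)_{c\in\cA}$. In this subsection, all sets of flags, including $\cI_c$, are restricted to live flags. For such a set $F$, let $\overline w_F$ denote all IVAs other than those in the messages $w_e$, $e\in F$. Define
\[
\phi(F)=\frac{H(X\mid\overline w_F)}{\beta T},\quad
\phi(G\mid F)=\phi(G\cup F)-\phi(F).
\]
Then $\phi(\emptyset)=0$. For $e\notin F$, independence of the IVAs gives
\begin{equation}
\label{increment}
\phi(e\mid F)=1-\frac{H(w_e\mid X,\overline w_{F\cup\{e\}})}{\beta T}.
\end{equation}
This is nonnegative and does not increase when $F$ grows. Hence $\phi$ is monotone and submodular.

For $c\in\cA$, the collection $\overline w_{\cD_c\cup\cI_c}$ contains everything that $c$ maps. Decodability and \eqref{increment} therefore give
\begin{equation}
\label{decode}
\phi(G\cup\cI_c)=|G|+\phi(\cI_c)\quad\text{for all }G\subseteq\cD_c.
\end{equation}
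The same collection determines $X_c$. If $X_c$ has $M_c\beta T$ bits, it follows that $\phi(\cD_c\cup\cI_c)\le M-M_c$. Averaging over $c\in\cA$, we obtain
\begin{equation}
\label{cut}
\frac{\kappa-1}{\kappa}M\ge\rho+\frac1\kappa\sum_{c\in\cA}\phi(\cI_c).
\end{equation}

\begin{lemma}
\label{key}
Let $3\le j\le k$. Call a live flag $(c,B)$ \emph{heavy} if $|B\cap\cA|\ge j$, and let $\kappa\sigma$ be the number of heavy flags. Then
\[
\frac1\kappa\sum_{c\in\cA}\phi(\cI_c)\ge\theta\sigma,\quad\text{where }\theta=\sqrt{\frac{(j-1)(j-2)}{\kappa}}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a set $F$ of live flags. For $c\in\cA$, let $\cH_c$ be the set of heavy flags in $\cD_c$. By submodularity, monotonicity and \eqref{decode},
\begin{align}
\sum_{e\in\cH_c}\phi(e\mid F\cup\cI_c)
&\ge\phi(\cH_c\mid F\cup\cI_c)\nonumber\\
&\ge\phi(\cH_c\cup\cI_c)-\phi(\cI_c)-\phi(F)\nonumber\\
&=|\cH_c|-\phi(F).\label{fresh}
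\end{align}

For $a,a'\in\cA$, put
\begin{align*}
\Gamma(a,a')={}&\phi(F\cup\cI_a)+\phi(F\cup\cI_{a'})\\
&-\phi(F\cup\cI_a\cup\cI_{a'})-\phi(F).
\end{align*}
Submodularity gives $\Gamma(a,a')\ge\phi(\cI_a\cap\cI_{a'}\mid F)\ge0$. Suppose $a\ne a'$, and let $B$ be their common block. Then $\cI_a\cap\cI_{a'}$ consists of the live flags $(c,B)$ with $c\ne a,a'$. Add these flags to $F$ one at a time. When $(c,B)$ is added, all those added before it lie in $\cI_c$. Hence
\[
\Gamma(a,a')\ge\sum_{c\in(B\cap\cA)\setminus\{a,a'\}}\phi\big((c,B)\mid F\cup\cI_c\big).
\]
Each heavy flag occurs on the right for at least $(j-1)(j-2)$ ordered pairs $(a,a')$, and all terms are nonnegative. Summing and using \eqref{fresh}, we get
\begin{equation}
\label{curvature}
\frac1{\kappa^2}\sum_{a,a'\in\cA}\Gamma(a,a')\ge\theta^2\big(\sigma-\phi(F)\big).
\end{equation}

Now let $a_1,a_2,\dots$ be independent uniform elements of $\cA$. Put $F_\ell=\cI_{a_1}\cup\dots\cup\cI_{a_\ell}$ and $f_\ell=\mathbb E\,\phi(F_\ell)$, so that $f_0=0$. Taking $F=F_\ell$ in \eqref{curvature} and averaging gives
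\[
2f_{\ell+1}-f_{\ell+2}-f_\ell\ge\theta^2(\sigma-f_\ell),\qquad \ell\ge0.
\]
With $\delta_\ell=\theta(\sigma-f_\ell)-(f_{\ell+1}-f_\ell)$, this inequality is exactly
\[
\delta_{\ell+1}\ge(1+\theta)\delta_\ell.
\]
The sequence $\delta_\ell$ is bounded, because $0\le f_\ell\le M$. Therefore $\delta_0\le0$, that is, $f_1\ge\theta\sigma$. This is the claim.
\end{IEEEproof}

\begin{theorem}
\label{lower}
For the matrix $C$ of any $(K,k,1)$-BIBD,
\[
L_C(K)\ge\frac{k}{K(K-1)}\left(1+\sqrt{\frac{(k-1)(k-2)}{K}}\right).
\]
Thus $\eps(C)\ge\sqrt{(k-1)(k-2)/K}-O(1/K)$ for fixed $k$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{key} with $\kappa=K$ and $j=k$. Every flag is heavy, so $\sigma=\rho$. Now use \eqref{cut} and \eqref{load}. The second statement follows on dividing by $L^*$.
\end{IEEEproof}

\begin{corollary}
For every Steiner triple system on $K$ points,
\[
\frac{\sqrt2-o(1)}{\sqrt K}\le\eps(C)\le\eps_{\rm lin}(C)\le\frac{2+o(1)}{\sqrt K}.
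\]
\end{corollary}
\begin{IEEEproof}
For $k=3$, Theorem~\ref{every} gives $\Delta=d<\sqrt K+2$, and $\rho=(K-1)/2$. Apply Theorems~\ref{main} and~\ref{lower}.
\end{IEEEproof}

\subsection{Designs that attain the exponent $1/2$}
\label{twisted}
For $k\ge4$, the exponents in Theorems~\ref{every} and~\ref{lower} differ. We now show that the exponent of the lower bound cannot be improved for any $k$. We perturb the usual recursive product construction of designs by nilpotent operators, one for each position in a block. The effect is analogous to the compression of Kakeya sets of curves by square-zero matrices, which goes back to Bourgain (see \cite{Wis}).

Fix a prime power $b\geq k$ and a family $\cP$ of $k$-subsets of $\F_b$ that covers each pair exactly once. If $k$ is a prime power, take $b=k$ and $\cP=\{\F_k\}$. In general, Wilson's theorem \cite{Wil} gives a $(b,k,1)$-BIBD for every sufficiently large $b\equiv1\pmod{k(k-1)}$, and by Dirichlet's theorem we may take $b$ prime. List each member of $\cP$ in a fixed order as $t=(t_1,\dots,t_k)$.

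\begin{theorem}
\label{best}
For every $m\ge1$ and $K=b^{m2^k}$, there is a $(K,k,1)$-BIBD whose matrix $C$ has a $3k(b-1)\sqrt K$-alignment. For this design,
\[
\eps_{\rm lin}(C)\le\frac{3k^2b}{\sqrt K}.
\]
Hence $\eps(C)$ and $\eps_{\rm lin}(C)$ are both $\Theta(K^{-1/2})$ as $m\to\infty$.
\end{theorem}
\begin{IEEEproof}
\emph{The design.} Let
\[
R=\F_b[\xi_1,\dots,\xi_k]/(\xi_1^2,\dots,\xi_k^2).
\]
The points are the elements of $R^m$, a space of dimension $n=m2^k$ over $\F_b$. As a basis, take the squarefree monomials in each copy of $R$. List them copy by copy, and in order of nondecreasing degree within each copy. Multiplication by $\xi_i$ sends each basis vector to zero or to a later one. So if $y$ has leading index $s$, the first $s$ coordinates of $\xi_iy$ vanish.

Consider all quadruples $(s,t,x,y)$ with $s\in[n]$, $t\in\cP$ and $x,y\in R^m$, such that $y$ has leading index $s$, $y_s=1$ and $x_s=0$. Each defines a block $\{p_1,\dots,p_k\}$ by
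\[
p_i=x+(t_i+\xi_i)y.
\]
The $s$-th coordinate of $p_i$ is $t_i$, so these $k$ points are distinct.

Let $a\ne a'$ be points. If $a=p_i$ and $a'=p_j$, then
\begin{equation}
\label{difference}
a-a'=(t_i-t_j+\xi_i-\xi_j)y.
\end{equation}
The factor in front of $y$ is a unit of $R$. It preserves the leading index and multiplies the leading coordinate by $t_i-t_j$. Thus $s$ must be the leading index of $a-a'$. The conditions $t_i=a_s$ and $t_j=a'_s$ then determine $t$, $i$ and $j$. Equation \eqref{difference} determines $y$, and $x=a-(t_i+\xi_i)y$. Conversely, the $y$ and $x$ so obtained satisfy the conditions on a quadruple. Each pair of points therefore arises from exactly one quadruple, and we have a $(K,k,1)$-BIBD.

\emph{The coloring.} Let $Z_j\subset R^m$ be the span of the $n/2$ basis vectors that do not involve $\xi_j$. Give the flag $(p_j,B)$, where $B$ comes from $(s,t,x,y)$, the color
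\[
(s,\ t,\ j,\ x+Z_j,\ y+Z_j).
\]
Fix a server $c$. A flag $(p_j,B)$ with $c\in B$ belongs to $\cD_c$ if and only if $t_j=c_s$. This condition depends only on the color, so $\cD_c$ and $\cI_c$ share no color.

Suppose that two flags of $\cD_c$, with parameters $x,y$ and $x',y'$, have the same color. Then $x-x'$ and $y-y'$ lie in $Z_j$, and
\[
\xi_j(y-y')=-(x-x')-t_j(y-y')\in Z_j.
\]
But $Z_j\cap\xi_jR^m=0$, and multiplication by $\xi_j$ is injective on $Z_j$. Hence $y=y'$ and $x=x'$. The coloring is valid.

\emph{The colors on $\cI_c$.} Fix $s$. For a flag of $\cI_c$, we have $c=p_i$ with $i\ne j$. The value $t_j\ne c_s$ can be chosen in $b-1$ ways, and it determines $t$, $i$ and $j$. Since $i\neq j$, the space $Z_j$ is closed under multiplication by $t_i+\xi_i$. As $x=c-(t_i+\xi_i)y$, the coset $y+Z_j$ determines $x+Z_j$.

The coset $y+Z_j$ is specified by the $n/2$ coordinates of $y$ that involve $\xi_j$, and those of index at most $s$ are already fixed. Suppose that the $s$-th basis vector has degree $w$ and lies in copy $\ell+1$ of $R$. Each earlier copy has $2^{k-1}$ basis vectors involving $\xi_j$. The present copy has at least one in each degree $1,\dots,w-1$. So there are at most $\sqrt K\,b^{-\ell2^{k-1}-\max(w-1,0)}$ possible cosets. Summing over $s$, the number of colors on $\cI_c$ is at most
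\[
(b-1)\sqrt K\;\sum_{\ell\ge0}b^{-\ell2^{k-1}}\left(1+\sum_{w=1}^k\binom kw b^{1-w}\right).
\]
Since $b\ge k\ge3$, the sum over $\ell$ is at most $81/80$. The bracket equals $1+b((1+1/b)^k-1)\le1+2k$. Their product is at most $3k$, which gives the alignment.

Finally, $\Delta+k\le3kb\sqrt K$ and $1/\rho\le k/K$. The remaining claims follow from Theorems~\ref{main} and~\ref{lower}.
\end{IEEEproof}

\subsection{Linear shuffles on affine geometries}
\label{affine}
The points and lines of $\F_q^n$ form a $(q^n,q,1)$-BIBD, denoted $AG(n,q)$. It is what the construction above produces when $b=k=q$ and the $\xi_i$ are omitted from the blocks. We show that for even $q\ge8$ the exponent $1/2$ is then out of reach of linear shuffles.

The main step extends the finite field Kakeya and Nikodym bounds \cite{Dvir,DKSS} from sets to families of subspaces. The proof adapts the method of multiplicities of Dvir, Kopparty, Saraf and Sudan. A polynomial $P$ in $n$ variables over $\F_q$ has multiplicity at least $\mu$ at a point if all its Hasse derivatives of order less than $\mu$ vanish there. This amounts to $\binom{\mu+n-1}{n}$ linear conditions. We use three facts \cite[Lemma~5, Corollary~7, Lemma~8]{DKSS}.
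\begin{itemize}
\item Taking a Hasse derivative of order $w$ lowers each multiplicity by at most $w$.
\item Restricting to a line does not lower multiplicities.
\item If $P\ne0$, its multiplicities at the points of $\F_q^n$ sum to at most $q^{n-1}\deg P$.
\end{itemize}

\begin{lemma}
\label{nikodym}
Let $J_a$, $a\in\F_q^n$, be subspaces of a finite-dimensional $\F_q$-space $V$. Suppose that for every point $c$,
\begin{equation}
\label{spanning}
V=J_c+\sum_{\text{lines }B\ni c}\ \bigcap_{a\in B\setminus\{c\}}J_a.
\end{equation}
Then $\sum_a\dim J_a\ge(q/2)^n\dim V$.
\end{lemma}
\begin{IEEEproof}
Fix $\ell\ge1$. Let $\Psi$ be a linear map from $V$ to the polynomials of degree less than $\ell q$, such that $\Psi(u)$ has multiplicity at least $2\ell$ at $a$ whenever $u\in J_a$. We claim that $\Psi=0$.

Let $B$ be a line through $c$, and let $u$ lie in $J_a$ for all $a\in B\setminus\{c\}$. Restrict a Hasse derivative of $\Psi(u)$ of order $w<\ell$ to $B$. The result has degree less than $\ell q-w$. Counted with multiplicity, its number of zeros is at least
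\[
(q-1)(2\ell-w)=\ell q-w+(q-2)(\ell-w).
\]
So it vanishes identically, and in particular at $c$. Thus $\Psi(u)$ has multiplicity at least $\ell$ at $c$. The same holds for $u\in J_c$, and so by \eqref{spanning} it holds for every $u\in V$. As $c$ was arbitrary, the multiplicities of $\Psi(u)$ sum to at least $\ell q^n$. This forces $\Psi(u)=0$ and proves the claim.

The linear conditions on $\Psi$ are therefore at least as numerous as its coefficients:
\[
\binom{2\ell+n-1}{n}\sum_a\dim J_a\ge\binom{\ell q+n-1}{n}\dim V.
\]
Letting $\ell\to\infty$ completes the proof.
\end{IEEEproof}

The matching shuffle is based on the quadratic construction of Kakeya sets in characteristic two \cite{SS}; see also \cite[Lemma~17]{KLSS}.

\begin{theorem}
\label{AG}
Let $q=2^h\ge4$ and $n\ge3$, and let $C$ be the matrix of $AG(n,q)$, so that $K=q^n$ and $k=q$. Then
\[
\tfrac12K^{-1/h}\le\eps_{\rm lin}(C)\le4q\,K^{-1/h}.
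\]
The upper bound is achieved by an unchunked shuffle.
\end{theorem}
\begin{IEEEproof}
Note that $K^{-1/h}=2^{-n}$.

\emph{Upper bound.} Normalize the direction $y$ of each line so that $y_s=1$, where $s$ is its leading index. Let $y^{(2)}$ be the coordinatewise square of $y$. Give the flag $(a,B)$ the color $(s,a+y^{(2)})$, where $y$ is the direction of $B$.

Fix $c$. A flag on a line through $c$ has the form $(c+\tau y,B)$, and it is desired by $c$ exactly when $\tau=0$. Its color is $(s,c+y^{(2)}+\tau y)$. The $s$-th coordinate of the second entry is $c_s+1+\tau$, so the color determines $\tau$. When $\tau=0$ it also determines $y$, because squaring is injective. Hence the coloring is valid.

For $\tau\ne0$, the map $\eta\mapsto\eta^2+\tau\eta$ on $\F_q$ is two-to-one. The number of colors on $\cI_c$ is therefore
\begin{equation}
\label{AGdelta}
\Delta=(q-1)\sum_{s=1}^n(q/2)^{n-s}\le3(q/2)^n.
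\end{equation}
Since $k\le(q/2)^n$ and $\rho\ge q^{n-1}$, Theorem~\ref{main} gives $\eps_{\rm lin}(C)\le4q2^{-n}$.

\emph{Lower bound.} A linear shuffle of length $M$ is given by a binary matrix with $M\beta T$ rows and one column for each bit of each IVA. View it as a matrix over $\F_q$, which changes no ranks. Let $V=\F_q^{M\beta T}$, and let $V_e\subseteq V$ be the span of the $\beta T$ columns belonging to $w_e$. Then $\beta T\phi(F)=\dim\sum_{e\in F}V_e$ for every set $F$ of flags.

By \eqref{decode}, the space $S_c=\sum_{e\in\cD_c}V_e$ has dimension $\rho\beta T$ and meets $\sum_{e\in\cI_c}V_e$ only in zero. Extend the latter space to a complement $J_c$ of $S_c$ in $V$. For $a\in B\setminus\{c\}$, we have $(c,B)\in\cI_a$ and hence $V_{(c,B)}\subseteq J_a$. So \eqref{spanning} holds.

Each $J_a$ has dimension $(M-\rho)\beta T$, and Lemma~\ref{nikodym} gives $M-\rho\ge2^{-n}M$. By \eqref{load},
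\[
\frac{L}{L^*}-1\ge\frac{1-q^{1-n}}{1-2^{-n}}-1=\frac{2^{-n}-q^{1-n}}{1-2^{-n}}\ge2^{-n-1}.
\]
The last step uses $q^{1-n}\le4^{1-n}\le2^{-n-1}$.
\end{IEEEproof}

\begin{corollary}
Fix $k=2^h\ge8$ and let $K=k^{m2^k}$. There are two $(K,k,1)$-BIBDs whose values of $\eps_{\rm lin}$ are $\Theta(K^{-1/2})$ and $\Theta(K^{-1/h})$, respectively, as $m\to\infty$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{best} with $b=k$, and Theorem~\ref{AG} with $n=m2^k$.
\end{IEEEproof}

Theorem~\ref{AG} also allows the block size to grow. For $n=2h$ it gives a load of at most $(1+4/k)L^*$, so the factor gained over \cite{AK} is unbounded along this family. Table~\ref{numbers} compares the shuffles at some moderate parameters.

\begin{table*}[t]
\centering
\caption{Shuffle lengths $M$ without stragglers (the load is $M/(KN)$). Fractions are rounded. The new lengths use Theorem~\ref{main}, with Theorem~\ref{every} for the triple systems and \eqref{AGdelta} for the geometries.}
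\label{numbers}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\textbf{Design} & $K$ & \textbf{Scheme I of \cite{AK}} & \textbf{Same cover, chunked} & \textbf{New, unchunked} & \textbf{Lower bound (Thm.~\ref{lower})} & $KNL^*$\\
\hline
Any triple system & 91 & 182 & 93.1 & 58 & 52.2 & 46.5\\ \hline
Any triple system & 381 & 762 & 383.0 & 213 & 204.3 & 191.5\\ \hline
$AG(4,4)$ & 256 & 512 & 259.0 & 134 & 98.4 & 86.3\\ \hline
$AG(4,8)$ & 4096 & 8192 & 4103.0 & 1188 & 644.4 & 586.1\\ \hline
\end{tabular}
\end{table*}

\section{Extension to Full Stragglers}
\label{stragglers}
On a BIBD, the scheme of \cite{AK} is guaranteed to tolerate $\rho-2$ full stragglers. Theorem~\ref{main} tolerates any $K-k-1=r-1$ of them. No scheme can tolerate $r$, since a subfile is lost when the survivors are exactly the points of its block.

The benchmark is now the optimal load of \cite{YWYT}, which for $r=K-k$ is
\[
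L^*(\kappa)=\frac kK\sum_{i=\kappa-k}^{\min\{r,\kappa-1\}}\frac1i\,\frac{\binom ri\binom{k-1}{\kappa-1-i}}{\binom{K-1}{\kappa-1}}.
\]
The square-root law persists as long as a constant fraction of the servers survives.

\begin{theorem}
Fix $k\ge3$ and $0<\alpha\le1$, and let $C$ be the matrix of a $(K,k,1)$-BIBD.
\begin{enumerate}
\item For every $k<\kappa\le K$, there is an unchunked shuffle whose worst-case load is at most
\[
\big(1+O(\kappa^{-1}+K^{-1/(k-1)})\big)L^*(\kappa).
\]
\item If $\kappa\ge\alpha K$ and $K$ is sufficiently large, then
\[
L_C(\kappa)\ge\big(1+\Omega(K^{-1/2})\big)L^*(\kappa).
\]
\item In the range of part 2, Steiner triple systems and the designs of Theorem~\ref{best} have unchunked shuffles with worst-case load $(1+O(K^{-1/2}))L^*(\kappa)$.
\end{enumerate}
The constants in parts 2 and 3 depend on $k$ and $\alpha$.
\end{theorem}
\begin{IEEEproof}
By Vandermonde's identity, the sum defining $L^*(\kappa)$ is a weighted average of the numbers $1/i$. Hence
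\begin{equation}
\label{bench}
\frac{k}{K(\kappa-1)}\le L^*(\kappa)\le\frac{k}{K(\kappa-k)},
\end{equation}
and the two sides differ by a factor $1+O(1/\kappa)$. Parts 1 and 3 now follow from \eqref{upper}, using the alignments of Theorems~\ref{every} and~\ref{best}.

For part 2, take $j=3$ in Lemma~\ref{key} and choose $\cA$ uniformly among the sets of size $\kappa$. A flag $(c,B)$ is heavy whenever $c$ and two specified other points of $B$ survive. This has probability $\frac{\kappa(\kappa-1)(\kappa-2)}{K(K-1)(K-2)}$. There are $K\rho$ flags, so some $\cA$ has $\sigma\ge\rho\frac{(\kappa-1)(\kappa-2)}{(K-1)(K-2)}$. For this set, Lemma~\ref{key}, \eqref{cut} and \eqref{load} give
\[
L_C(\kappa)\ge\frac{k}{K(\kappa-1)}\left(1+\frac{(\kappa-1)(\kappa-2)}{(K-1)(K-2)}\sqrt{\frac2\kappa}\right).
\]
Comparing with \eqref{bench} proves the claim.
\end{IEEEproof}

\section{Conclusion}
For fixed block size, the factor $2(k-1)$ in the BIBD scheme of \cite{AK} can be reduced to $1+o(1)$ without changing the map phase or chunking the IVAs. An excess of order $K^{-1/2}$ is unavoidable, and for each $k\ge3$ infinitely many designs attain this order. The price is that our shuffles need finite field multiplications, where \cite{AK} needs only XORs. The designs of Theorem~\ref{best} settle the exponent but are very large, and it would be useful to have such designs for every admissible $K$. We have not determined the best constant in front of $K^{-1/2}$. We also do not know whether the lower bound of Theorem~\ref{AG} holds for nonlinear shuffles when $q\ge8$, or whether some designs with $k\ge4$ require an excess of order $K^{-1/(k-1)}$.

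\end{document}
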